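\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CFP}{\mathrm{CFP}}
\newcommand{\IFP}{\mathrm{IFP}}
\newcommand{\BT}{\mathbf{BT}}
\newcommand{\Amb}{\mathbf{Amb}}
\newcommand{\Left}{\mathbf{Left}}
\newcommand{\Right}{\mathbf{Right}}
\newcommand{\Nil}{\mathbf{Nil}}
\newcommand{\Pair}{\mathbf{Pair}}
\newcommand{\False}{\mathbf{False}}
\newcommand{\Elim}{\mathbf{Elim}}
\newcommand{\Set}{\mathord{\downdownarrows}}
\newcommand{\Race}[1]{\Set_{[#1]}}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\eqdef}{\stackrel{\mathrm{Def}}{=}}

\title{The number of threads needed for row pivoting\\ in Gaussian elimination}
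\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much concurrency a program extracted from a proof needs for
Gaussian elimination with row pivoting, if it accesses real numbers only
through the field operations, the absolute value and a sign test that may
diverge at zero. For non-singular $n\times n$ matrices, successive races with
$k_1,\ldots,k_t$ threads suffice if and only if $k_1\cdots k_t>n(n-1)/2$.
The construction of Berger, Seisenberger, Spreen and Tsuiki uses races with
$n,n-1,\ldots,2$ threads. One race with $n(n-1)/2+1$ threads also works over
skew fields with an absolute value. There, for $n\ge2$, even the inverse alone
cannot be obtained from the given operations without concurrency.
\end{abstract}

\section{Introduction}
\label{sec-intro}

A constructive proof that a problem is solvable contains a method for solving
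it, and realizability turns this method into a verified program. For problems
about real numbers, the method has to cope with the fact that the sign of a
number can be found only if the number is not zero. Models of exact real
computation therefore provide a nondeterministic choice
\cite{BH98,Park,BPS}, typically by running several partial tests side by side
and continuing with one that succeeds. We call such a step a \emph{race} and
the competing computations its \emph{threads}.

In Concurrent Fixed Point Logic, $\CFP$, due to Berger and Tsuiki \cite{BT22},
races have a logical counterpart, so that a formula records the concurrency of
the program extracted from its proof. Berger, Seisenberger, Spreen and Tsuiki
\cite{BSST} proved in an extension of this system, using a form $\BT$ of
Brouwer's thesis, that every non-singular $n\times n$ matrix over a
constructive field of reals is invertible. Their program performs Gaussian
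elimination with one race for each pivot row. The races have $n,n-1,\ldots,2$
threads, and each depends on the outcome of the previous ones. Merging them into
a single race would take $n!$ threads.

In this paper we show that much less concurrency is enough, and we find the exact
amount. We consider real $m\times n$ matrices with independent columns and put
\begin{equation}
\label{eq-d}
d\ \eqdef\ \sum_{r=1}^n(m-r),\qquad\text{so that } d=\tbinom n2 \text{ if } m=n .
\end{equation}
Numbers are accessed through the field operations, the absolute value and a
partial sign test. We prove, without $\BT$, that successive races with
$k_1,\ldots,k_t$ threads yield the pivot rows, the triangular factors and a
left inverse whenever $k_1\cdots k_t>d$ (Thm.~\ref{thm-gauss}). For square
matrices one can thus use
\begin{itemize}
\item two races with $n$ threads each, or
\item one race with $\binom n2+1$ threads, or
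\item $\lceil\log_2(\binom n2+1)\rceil$ races with two threads each.
\end{itemize}
With $\BT$, the same holds for the constructive fields of \cite{BSST}, whose
theorem follows (Cor.~\ref{cor-constructive}). Conversely, if
$k_1\cdots k_t\le d$, no program that is polymorphic in the representation of
numbers can find the pivot rows (Thm.~\ref{thm-lower}).

Two points about the scope of the lower bound should be made at once. First,
polymorphism matters: a program that may inspect Cauchy sequences can simulate
a race by interleaving. Second, the pivot rows are part of the specification.
Over the reals, a left inverse alone can be computed without pivoting, as
$(A^TA)^{-1}A^T$. This shortcut is not available over skew fields that come
only with an absolute value. We show that one race with $d+1$ threads still
works there, and that for $n\ge2$ concurrency is then needed even for the
inverse (Thm.~\ref{thm-skew}).

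The computability of linear algebra over the reals is studied in \cite{ZB04}.
Gaussian elimination with nondeterministic pivoting is a case study in
\cite{Park}, and bit costs for that programming model are given in \cite{HTZ}.
For possibly singular matrices, discrete advice \cite{Zie12} and Weihrauch
degrees \cite{KP16} have been used to measure non-computability. We know of no
earlier determination of the number of threads. Our upper bound rests on a
monotonicity of partial pivoting with respect to the Bruhat order. It is a
quantitative relative of the maximality property of flag matroids \cite{BGW}
and of the behaviour of the Toda flow \cite{CSS}. The lower bound uses cup
products, a method that Smale \cite{Sma87} introduced into the study of
branching in algorithms.

Sect.~\ref{sec-cfp} recalls $\CFP$, and Sect.~\ref{sec-real} fixes our
assumptions on the real numbers. Sect.~\ref{sec-pivot} contains the facts about
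pivoting from which Sect.~\ref{sec-gauss} derives the main theorem.
Sect.~\ref{sec-lower} proves the matching lower bound, and Sect.~\ref{sec-skew}
treats skew fields.

\section{Concurrent fixed point logic}
\label{sec-cfp}

We work in the version of $\CFP$ with finitely many threads described in
\cite[Sects.~2--4]{BSST}. It extends $\IFP$ \cite{BT21}, that is,
intuitionistic many-sorted logic with inductive and coinductive definitions.

\emph{Realizers} are elements of a Scott domain $D$ with least element $\bot$,
constructors $\Nil$, $\Left$, $\Right$, $\Pair$, $\Amb$, and continuous
functions. A disjunction is realized by $\Left(c)$ or $\Right(c)$. Quantifiers
are interpreted uniformly, so an object is available to a program only through
a predicate it satisfies. Natural numbers are realized by unary numerals, which
are compact and maximal elements of $D$.

A formula without disjunctions, free predicate variables and the two operators
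below is \emph{non-computational (nc)}. Every true nc sentence, for example
$\BT$, may serve as an axiom. Dimensions and numbers of threads are parameters
on the meta-level. Lemmas marked (nc) can then be written as nc sentences,
expressing finite disjunctions by negation and conjunction. We prove these
lemmas classically.

The \emph{restriction} $P|_C$, for an nc formula $C$, is realized by $c$ if $C$
implies $c\ne\bot$, and $c\ne\bot$ implies that $c$ realizes $P$. The
\emph{concurrency} $\Set_k(P)$ is realized by $\Amb(c_1,\ldots,c_l)$, where
$1\le l\le k$, if some $c_i$ differs from $\bot$ and every such $c_i$ realizes
$P$. In both cases $P$ has to be strict, a syntactic condition that every
disjunction satisfies. We use the following rules.
\[
\begin{array}{lll}
\text{(Rest-return)} & P &\vdash\ P|_C\\
\text{(Rest-bind)} & P|_C,\ \ P\to(Q|_C) &\vdash\ Q|_C\\
\text{(Rest-antimon)} & P|_C,\ \ C'\to C &\vdash\ P|_{C'}\\
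\text{(Rest-mp)} & P|_C,\ \ C &\vdash\ P\\
\text{(Conc-class-or)} & \neg\neg(C_1\lor\cdots\lor C_k),\ \
   P|_{C_1},\ldots,P|_{C_k} &\vdash\ \Set_k(P)\\
\text{(Conc-mp)} & \Set_k(P),\ \ P\to Q &\vdash\ \Set_k(Q)
\end{array}
\]
By the \emph{soundness theorem} \cite{BT22,BSST}, a proof yields a closed
program that realizes the proven formula under every interpretation of its free
predicate variables.

For a list $\vec k=k_1,\ldots,k_t$ of positive integers we express $t$
successive races by
\[
\Race{\,}(P)\eqdef P,\qquad
\Race{k_1,\ldots,k_t}(P)\eqdef
\Set_{k_1}\bigl(\Race{k_2,\ldots,k_t}(P)\lor\False\bigr).
\]
The disjunct $\False$ only ensures strictness. By (Conc-mp), $\Race{\vec k}$ is
monotone: $P\to Q$ yields $\Race{\vec k}(P)\to\Race{\vec k}(Q)$.

The theorem of \cite{BSST} is stated with the monadic operator $\Set^*_k(P)$,
the least solution of $\Set^*_k(P)\leftrightarrow\Set_k(P\lor\Set^*_k(P))$,
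which does not bound the number of races. It is shown there that $P$ implies
$\Set^*_k(P)$, and that $\Set_k(P)$ and $P\to\Set^*_k(Q)$ imply $\Set^*_k(Q)$.
Induction on the length of the list therefore gives
\begin{equation}
\label{eq-star}
\Race{k,\ldots,k}(P)\to\Set^*_k(P).
\end{equation}

\section{Real numbers}
\label{sec-real}

The real numbers form a sort with the axioms of a real closed field, written as
nc formulas. A predicate $F$ on this sort is a \emph{sign field} if
\begin{itemize}
\item[(S1)] $F$ contains $0$ and $1$ and is closed under $+$, $-$, $\cdot$ and
the absolute value;
\item[(S2)] $x\in F$ and $x\ne0$ imply $x^{-1}\in F$;
\item[(S3)] $x\in F$ implies $(x<0\lor x>0)|_{x\ne0}$.
\end{itemize}
A sign field contains the rationals and is closed under $\max$ and $\min$,
since $\max(x,y)=(x+y+|x-y|)/2$. Its elements need not come with rational
approximations.

Let $\mathbf C(x)$ say that for every $k$ there is a rational number within
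$2^{-k}$ of $x$. A \emph{constructive field} in the sense of \cite{BSST} is a
subring of $\mathbf C$ that is closed under division by numbers apart from
zero. Here $x$ is \emph{apart from zero} if $|x|\ge2^{-k}$ for some natural
number $k$. The next lemma uses $\BT$ together with the Archimedean axiom.

\begin{lemma}[$\BT$]
\label{lem-constructive}
Every constructive field satisfies (S2), and $\mathbf C$ is a sign field.
\end{lemma}
\begin{proof}
By \cite[Sects.~3 and 4.1]{BSST}, $\mathbf C$ is a constructive field, and every
element $x$ of a constructive field satisfies
$(x\text{ is apart from zero})|_{x\ne0}$. With (Rest-mp) this gives (S2).
Clearly $\mathbf C$ is closed under the absolute value. If $|x|\ge2^{-k}$, then a
rational within $2^{-k-1}$ of $x$ has the same sign as $x$. So (S3) follows by
(Rest-bind) and (Rest-return).
\end{proof}

Over the reals, all our races come from the following lemma.

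\begin{lemma}
\label{lem-race}
Let $J$ be a nonempty set with at most $k_1\cdots k_t$ elements, and let $g_j$,
$j\in J$, be elements of a sign field with $\max_j g_j>0$. Then
$\Race{k_1,\ldots,k_t}(\bigvee_{j\in J}g_j>0)$.
\end{lemma}
\begin{proof}
We use induction on $t$. For $t=0$ the set $J$ is a singleton. For $t>0$ write
$J=J_1\cup\cdots\cup J_{k_1}$ with nonempty, not necessarily disjoint, sets
$J_i$ of at most $k_2\cdots k_t$ elements. Put
\[
G_i=\max\bigl(0,\max_{j\in J_i}g_j\bigr),\qquad
P=\Race{k_2,\ldots,k_t}\Bigl(\bigvee_{j\in J}g_j>0\Bigr)\lor\False .
\]
By the induction hypothesis and monotonicity, $G_i>0$ implies $P$, while
$G_i<0$ is absurd. Hence (S3), (Rest-bind) and (Rest-return) give
$P|_{G_i\ne0}$. Not all $G_i$ vanish, so (Conc-class-or) applies.
\end{proof}

Up to simplifications, the extracted program is
\[
\varphi_{[\,]}(\{j\})=j,\qquad
\varphi_{[k,\vec k]}(J)=\Amb(\psi_1,\ldots,\psi_k),\qquad
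\psi_i=\bigl(\lambda c.\,\Left(\varphi_{[\vec k]}(J_i))\bigr)
 {\downarrow}\,\mathbf{sign}(G_i),
\]
where $\downarrow$ is strict application and $\mathbf{sign}$ realizes (S3).

\section{Pivoting}
\label{sec-pivot}

We fix $1\le n\le m$ and define $d$ by (\ref{eq-d}). In
Sects.~\ref{sec-sequences} and \ref{sec-weights} the entries of matrices lie in
a skew field $K$ with an \emph{absolute value}. This is a multiplicative and
subadditive map $|\cdot|$ into the nonnegative reals that vanishes only at $0$.
Before Sect.~\ref{sec-skew} only $K=\RR$ is needed. Scalars act on columns from
the right. An $m\times n$ matrix $A$ is \emph{non-singular} if $Av=0$ implies
$v=0$, and $E$ denotes the unit matrix.

\subsection{Pivot sequences}
\label{sec-sequences}

Let $\Pi$ be the set of sequences $\pi=(\pi_1,\ldots,\pi_n)$ of distinct
elements of $\{1,\ldots,m\}$, and put $S_r(\pi)=\{\pi_1,\ldots,\pi_r\}$. We call
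$\pi$ a \emph{pivot sequence} of $A$ if
\begin{equation}
\label{eq-lu}
A=LU,\qquad L(\pi_r,r)=1,\qquad L(\pi_s,r)=0\ \text{ for } s<r,
\end{equation}
for an $m\times n$ matrix $L$ and an upper triangular $n\times n$ matrix $U$
with nonzero diagonal entries. The entries $L(a,r)$ with $a\ne\pi_r$ are the
\emph{multipliers}. We write $L_r$ for the $r$-th column of $L$.

Elimination starts with the columns $y_1,\ldots,y_n$ of $A$. \emph{Step $r$ with
pivot row $p$} is defined if $y_r(p)\ne0$. It sets
\[
L_r=y_r\,y_r(p)^{-1},\qquad U(r,l)=y_l(p)\quad(l\ge r),
\]
and replaces $y_l$ by $y_l-L_rU(r,l)$ for $l>r$. This keeps the columns
independent and makes the later ones vanish in row $p$. Hence, for non-singular
$A$, any sequence of defined steps can be continued, and $n$ steps produce a
factorization (\ref{eq-lu}).

Conversely, given (\ref{eq-lu}), induction on $r$ shows that the steps with
pivot rows $\pi_1,\ldots,\pi_{r-1}$ are defined and lead to
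\begin{equation}
\label{eq-state}
y_l=\sum_{s=r}^{l}L_sU(s,l)\qquad(l\ge r).
\end{equation}
So elimination along $\pi$ recovers $L$ and $U$, which are therefore determined
by $A$ and $\pi$.

An \emph{$F$ matrix} is one whose entries satisfy $F$. The specification of
Gaussian elimination is
\begin{multline*}
\Elim_F(A)\ \eqdef\ \text{there are $\pi\in\Pi$ and $F$ matrices $L,U,B$}\\
\text{such that $A=LU$ is a factorization (\ref{eq-lu}) and $BA=E$.}
\end{multline*}
A realizer consists of the numerals $\pi_1,\ldots,\pi_n$ and of realizers for
the entries of $L$, $U$ and $B$.

\begin{lemma}
\label{lem-given}
Let $F$ be a ring satisfying (S2). If $\pi\in\Pi$ is a pivot sequence of an $F$
matrix $A$, then $\Elim_F(A)$.
\end{lemma}
\begin{proof}
Elimination along $\pi$ shows that $L$ and $U$ are $F$ matrices. The rows
$\pi_1,\ldots,\pi_n$ of $A$ form the matrix $L'U$, where $L'$ is lower
triangular with unit diagonal. Both factors can be inverted in $F$ by
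substitution. Let $B$ have the $l$-th column of $U^{-1}(L')^{-1}$ as its
$\pi_l$-th column, and zeros elsewhere. Then $BA=E$.
\end{proof}

Let $V_r$ be the span of the first $r$ columns of $A$, or equivalently of $L$.
The chain $V_1\subset\cdots\subset V_n$ is the \emph{flag} of $A$. For $K=\RR$
the flags form a compact algebraic manifold $\Fl$ of dimension $d$. Matrices
with the same flag differ by an invertible upper triangular factor on the right,
so pivot sequences and multipliers depend only on the flag.

For a set $S$ of $r$ rows, let $\Delta_S(A)$ be the minor of the real matrix $A$
on these rows and the first $r$ columns. Then $\pi$ is a pivot sequence if and
only if $\Delta_{S_r(\pi)}(A)\ne0$ for all $r$. The flags with pivot sequence
$\pi$ thus form an open set $\Fl_\pi$, on which the multipliers are continuous
and semialgebraic.

\subsection{Weighted pivoting}
\label{sec-weights}

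A \emph{weight} $w$ assigns a positive number $w(a)$ to each row $a$. The
\emph{$w$-multipliers} of a pivot sequence $\pi$ are the numbers
\[
|L(a,r)|\,w(a)/w(\pi_r)\qquad(a\ne\pi_r).
\]
For $K=\RR$ these are the absolute values of the multipliers of
$\operatorname{diag}(w)A$, a matrix with the same pivot sequences as $A$. We
call $\pi$ \emph{$w$-greedy} if its $w$-multipliers are at most $1$. Every
non-singular matrix has such a sequence: in each step, choose $p$ so as to
maximize $w(p)|y_r(p)|$.

A thread that tries to make this choice may diverge at a tie. We show that among
$d+1$ suitable weights there is always one that stays well away from all ties.
Put
\[
M=2^{n+1},\qquad w_h(a)=M^{ha}\quad(h\in\mathbb Z).
\]
For $\pi\in\Pi$ let $N_\pi(r,c)$ be the number of $i\le r$ with $\pi_i>c$. Write
$\pi\preceq\pi'$ if $N_\pi(r,c)\le N_{\pi'}(r,c)$ for all $1\le r\le n$ and
$0\le c\le m$.

\begin{lemma}[nc]
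\label{lem-monotone}
If $\pi$ is a $w_h$-greedy and $\pi'$ a $w_{h+2}$-greedy pivot sequence of $A$,
then $\pi\preceq\pi'$.
\end{lemma}
\begin{proof}
Fix $r$ and put $\|v\|_h=\max_aM^{ha}|v(a)|$. The usual growth estimate for
partial pivoting gives
\begin{equation}
\label{eq-growth}
\|v\|_h\le2^r\max_{a\in S_r(\pi)}M^{ha}|v(a)|\qquad(v\in V_r).
\end{equation}
Indeed, let $\beta$ be the maximum on the right, write $v=\sum_{i\le r}L_ic_i$,
and put $\gamma_i=M^{h\pi_i}|c_i|$. Since $\pi$ is greedy,
$\|L_ic_i\|_h\le\gamma_i$. From $c_i=v(\pi_i)-\sum_{l<i}L(\pi_i,l)c_l$ we get
$\gamma_i\le\beta+\sum_{l<i}\gamma_l$, hence $\gamma_i\le2^{i-1}\beta$. Summing
over $i$ proves (\ref{eq-growth}). The same estimate holds for $h+2$ and $\pi'$.

Suppose that $N_\pi(r,c)>N_{\pi'}(r,c)$. Then the set
\[
\{a\in S_r(\pi)\mid a\le c\}\cup\{b\in S_r(\pi')\mid b>c\}
\]
has fewer than $r$ elements, so some nonzero $v\in V_r$ vanishes on it. By the
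two estimates there are rows $a>c$ and $b\le c$ with
\[
\|v\|_h\le2^rM^{ha}|v(a)|,\qquad \|v\|_{h+2}\le2^rM^{(h+2)b}|v(b)|.
\]
It follows that
\[
M^{2c+2}\|v\|_h\le2^rM^{(h+2)a}|v(a)|\le2^r\|v\|_{h+2}\le4^rM^{2c}\|v\|_h .
\]
This contradicts $M^2=4^{n+1}$.
\end{proof}

\begin{lemma}[nc]
\label{lem-clear}
For every non-singular $A$ there are $j\in\{0,\ldots,d\}$ and a pivot sequence
of $A$ whose $w_{2j}$-multipliers are at most $1/4$.
\end{lemma}
\begin{proof}
We first show that a strictly increasing chain for $\preceq$ has at most $d+1$
members. Extend $\pi\in\Pi$ to a permutation $\bar\pi$ of $\{1,\ldots,m\}$ by
appending the unused rows in increasing order. For $r>n$ we have
$N_{\bar\pi}(r,c)=\max(N_\pi(n,c),\,r-c)$. So $\pi\preceq\pi'$ implies
$N_{\bar\pi}(r,c)\le N_{\bar\pi'}(r,c)$ for all $r,c\le m$. These inequalities
characterize the Bruhat order \cite[Thm.~2.1.5]{BB05}, along which the number of
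inversions increases strictly. Every inversion of $\bar\pi$ starts at one of the
first $n$ positions, so there are at most $d$ of them. This bounds the length of
chains.

Now choose a $w_h$-greedy pivot sequence for each of the $d+2$ values
$h=-1,1,3,\ldots,2d+1$. By Lemma~\ref{lem-monotone} these sequences increase
weakly, so two consecutive ones coincide. Hence, for some $j\in\{0,\ldots,d\}$,
one sequence $\pi$ is both $w_{2j-1}$-greedy and $w_{2j+1}$-greedy. This means
\[
|L(a,r)|\,M^{2j(a-\pi_r)}\le M^{\pm(a-\pi_r)}
\]
for both signs. For $a\ne\pi_r$ one of the two bounds is at most $1/M\le1/4$.
\end{proof}

\subsection{Elimination without tests}
\label{sec-soft}

To distribute the weights over several races by Lemma~\ref{lem-race}, we need a
number that tells whether a weight is good and whose computation terminates even
if it is not. We obtain it from a variant of elimination that mixes the competing
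rows when there is no clear winner.

Fix a rational $\theta$ with $0<\theta<1$, and let $Y$ be a non-singular real
matrix with columns $y_1,\ldots,y_n$. In \emph{round} $r=1,\ldots,n$ put
\[
z=\frac{y_r}{\max_a|y_r(a)|},\qquad
s(a)=\max(z(a)-\theta,0)+\min(z(a)+\theta,0),
\]
and replace $y_l$, for $l>r$, by
\[
y_l-z\,\frac{\langle s,y_l\rangle}{\langle s,z\rangle},
\]
where $\langle\cdot,\cdot\rangle$ is the standard inner product. Let $\rho_r$ be
the second largest of $|z(1)|,\ldots,|z(m)|$, counted with multiplicity
($\rho_r=0$ if $m=1$). Finally put $\rho(Y)=\max_r\rho_r$.

\begin{lemma}
\label{lem-soft}
Let $F$ be a sign field and $Y$ a non-singular $F$ matrix.
\begin{itemize}
\item[(a)] $\rho(Y)$ is defined and lies in $F$.
\item[(b)] If $Y$ has a pivot sequence whose multipliers have absolute value
less than $\theta$, then $\rho(Y)<\theta$.
\item[(c)] If $\rho(Y)<\theta$, then there is such a pivot sequence.
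\end{itemize}
The program extracted from (a) uses $O(mn^2)$ operations from (S1) and (S2), and
does not call the sign test.
\end{lemma}
\begin{proof}
(a) Each round adds multiples of one column to others. So the columns stay
independent and $y_r\ne0$. Moreover,
\[
\langle s,z\rangle=\sum_a|z(a)|\max(|z(a)|-\theta,0)\ge1-\theta>0 .
\]
Thus all divisions are by nonzero numbers. The second largest member of a list
is computed in one pass with $\max$ and $\min$.

For (b) and (c), consider a round with $\rho_r<\theta$. There is one row $p$
with $|z(p)|=1$, and $|z(a)|<\theta$ for all $a\ne p$. So $s$ is a nonzero
multiple of the $p$-th unit vector. The round is therefore the elimination step
with pivot row $p$, and its multipliers are the numbers $z(a)/z(p)$.

(b) Let $\pi$ be the given sequence, and assume that the first $r-1$ rounds are
the steps with pivot rows $\pi_1,\ldots,\pi_{r-1}$. By (\ref{eq-state}), $y_r$ is
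a nonzero multiple of $L_r$. Hence $\rho_r<\theta$, and round $r$ is the step
with pivot row $\pi_r$. The claim follows by induction.

(c) Every round is an elimination step with multipliers of absolute value less
than $\theta$. All numbers $|z(a)|-\theta$ are nonzero, so (S3) and (Rest-mp)
decide their signs. The pivot row is the one with a positive sign.
\end{proof}

\section{Gaussian elimination}
\label{sec-gauss}

\begin{theorem}[Gaussian elimination]
\label{thm-gauss}
Let $k_1\cdots k_t>d$. Then $\CFP$ proves, without $\BT$ and the Archimedean
axiom: if $F$ is a sign field and $A$ is a non-singular $m\times n$ $F$ matrix,
then
\[
\Race{k_1,\ldots,k_t}(\Elim_F(A)).
\]
\end{theorem}
\begin{proof}
Take $\theta=1/2$. For $j=0,\ldots,d$ put
\[
Y_j=\operatorname{diag}(w_{2j})A,\qquad g_j=\theta-\rho(Y_j).
\]
The weights are rational, so each $Y_j$ is a non-singular $F$ matrix. Hence
$g_j\in F$ by Lemma~\ref{lem-soft}(a). By Lemma~\ref{lem-clear}, whose proof
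needs only the axioms of an ordered field, and Lemma~\ref{lem-soft}(b), we have
$\max_jg_j>0$. Since $d+1\le k_1\cdots k_t$, Lemma~\ref{lem-race} yields
\[
\Race{k_1,\ldots,k_t}(g_0>0\lor\cdots\lor g_d>0).
\]
If $g_j>0$, then Lemma~\ref{lem-soft}(c) provides a pivot sequence of $Y_j$, and
thus of $A$. Lemma~\ref{lem-given} then gives $\Elim_F(A)$. The theorem follows
by monotonicity.
\end{proof}

The extracted program selects an index $j$ by $\varphi_{[\vec k]}$ and then
eliminates sequentially. The weights are integers with $O(m^2n^2)$ binary digits
and do not depend on $A$. Given the weights, each $g_j$ costs $O(mn^2)$ field
operations. In the version with a single race of $d+1$ threads, a thread
therefore costs as much as ordinary elimination, up to a constant factor.

\begin{corollary}[$\BT$]
\label{cor-constructive}
The conclusion of Thm.~\ref{thm-gauss} holds for every constructive field $F$.
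In particular, for a non-singular $n\times n$ $F$ matrix $A$, the formula $P$
stating that $BA=E$ for some $F$ matrix $B$ satisfies
\[
\Race{n,n}(P),\qquad \Race{\binom n2+1}(P),\qquad \Set^*_2(P).
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem-constructive}, the theorem applies to $\mathbf C\supseteq F$
and provides a pivot sequence. By the same lemma $F$ satisfies (S2), so
Lemma~\ref{lem-given} and monotonicity finish the argument. For the last formula
take $t$ with $2^t>d$ and use (\ref{eq-star}).
\end{proof}

By (\ref{eq-star}), $\Race{n,n}(P)$ implies $\Set^*_n(P)$, which is the theorem of
\cite{BSST}.

The weights $w_{2j}$ may produce large multipliers. If one does not insist on
explicit weights, this can be avoided at no cost in concurrency.

\begin{corollary}
\label{cor-small}
For every rational $\varepsilon>0$, Thm.~\ref{thm-gauss} remains true if
$\Elim_F(A)$ also requires $|L(a,r)|\le1+\varepsilon$ for all $a$ and $r$.
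\end{corollary}
\begin{proof}
Say that a flag has a \emph{tie} for a weight $w$ if one of its pivot sequences
has a $w$-multiplier equal to $1$. For a fixed flag, these $w$ lie in finitely
many hyperplanes of $\RR^m$. Consider the semialgebraic set of all
$(x,u_0,\ldots,u_d)$ such that $x\in\Fl$ has a tie for each of the weights $u_j$.
Its dimension is at most
\[
d+(d+1)(m-1)<(d+1)m .
\]
So its projection to the weights is nowhere dense, and it misses a tuple
$u_0,\ldots,u_d$ with rational entries between $1$ and $1+\varepsilon$.

Every flag then has a $j$ and a pivot sequence with all $u_j$-multipliers less
than $1$, namely a greedy sequence for a weight without tie. The flags for which
this holds with $\theta$ in place of $1$ form an open set that grows with
$\theta$. By compactness, one rational $\theta<1$ works for all flags.

This is a first-order nc statement, valid in every real closed field. Use it in
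place of Lemma~\ref{lem-clear} in the proof of Thm.~\ref{thm-gauss}. The
resulting multipliers satisfy $|L(a,r)|<\theta\,u_j(\pi_r)/u_j(a)<1+\varepsilon$.
\end{proof}

\section{The lower bound}
\label{sec-lower}

\subsection{Open covers}

Let $\St$ be the compact manifold of real $m\times n$ matrices with orthonormal
columns. The map $q:\St\to\Fl$ that sends a matrix to its flag is a covering.
Each fibre is obtained from one of its points by changing the signs of columns.

A cover of $\Fl$ by subsets of the $\Fl_\pi$ could be bounded directly by a cup
product argument. A program, however, sees the matrix and may treat the points of
a fibre differently. The first two parts of the next proof overcome this. The
second part is a geometric form of the Alexander--Whitney formula.

\begin{lemma}
\label{lem-cover}
Let $(O_\pi)_{\pi\in\Pi}$ be an open cover of $\St$ such that $\pi$ is a pivot
sequence of every matrix in $O_\pi$. Then some matrix lies in at least $d+1$ of
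the sets $O_\pi$.
\end{lemma}
\begin{proof}
This is clear for $d=0$. Let $d\ge1$, and suppose that every matrix lies in at
most $d$ of the sets.

\emph{Passing to flags.}
Let $e=(1,\ldots,n)\in\Pi$. After shrinking the cover we may assume
$\overline{O_e}\subseteq q^{-1}(\Fl_e)$. Let $\Omega\subseteq\St$ be the open set
on which $\Delta_{\{1,\ldots,r\}}>0$ for all $r\le n$. Then $q$ maps $\Omega$
homeomorphically onto $\Fl_e$. None of these minors vanishes on $\overline{O_e}$,
so $C=q(\overline{O_e}\cap\Omega)$ is a compact subset of $\Fl_e$. Define open
sets
\[
O'_e=q(O_e\cap\Omega),\qquad
O'_\pi=q(O_\pi\cap\Omega)\cup(\Fl_\pi\setminus C)\quad(\pi\ne e).
\]
We have $O'_\pi\subseteq\Fl_\pi$ for all $\pi$. The sets $q(O_\pi\cap\Omega)$
cover $\Fl_e$, and every other flag lies in some $\Fl_\pi\setminus C$ with
$\pi\ne e$. So the $O'_\pi$ cover $\Fl$. A flag in $O'_e$ lies in $C$, and
therefore in at most $d$ of the $O'_\pi$.

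Let $(f_\pi)$ be a partition of unity subordinate to this cover. For every flag
$x$,
\begin{equation}
\label{eq-alternative}
f_e(x)=0\quad\text{or}\quad\text{at most $d$ of the numbers $f_\pi(x)$ are nonzero.}
\end{equation}

\emph{A cover by $d$ sets.}
List the pairs $(r,a)$ with $1\le r\le n$ and $r<a\le m$ as
$(r_1,a_1),\ldots,(r_d,a_d)$. Let $\Pi_i$ be the set of sequences that begin with
$1,\ldots,r_i-1,a_i$. The sets $\Pi_1,\ldots,\Pi_d$ partition
$\Pi\setminus\{e\}$, and all $\pi\in\Pi_i$ have the same set $S_{r_i}(\pi)$.

Order $\Pi$ linearly so that $\Pi_1<\cdots<\Pi_d<e$. For $x\in\Fl$ divide
$[0,d]$, in this order, into consecutive intervals $I_\pi(x)$ of length
$d\cdot f_\pi(x)$. For a set $S$ of $r_i$ rows, let $G_{i,S}$ be the set of flags
$x$ such that the intervals $I_\pi(x)$ with $S_{r_i}(\pi)=S$ together cover more
than half of $[i-1,i]$. These sets are open, and for fixed $i$ they are pairwise
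disjoint. If $x\in G_{i,S}$, then $f_\pi(x)>0$ for some $\pi$ with
$S_{r_i}(\pi)=S$. So $\Delta_S$ does not vanish at $x$.

We claim that the $d$ sets $G_i=\bigcup_SG_{i,S}$ cover $\Fl$. Let $x\in\Fl$ and
use (\ref{eq-alternative}).
\begin{itemize}
\item If at most $d$ intervals have positive length, there are at most $d-1$
division points in $(0,d)$. So some $[i-1,i]$ lies within a single $I_\pi(x)$,
and $x\in G_i$.
\item If $f_e(x)=0$, let $b_i$ be the total length of the intervals belonging to
$\Pi_1\cup\cdots\cup\Pi_i$. Then $b_0=0$ and $b_d=d$. For the least $i\ge1$ with
$b_i\ge i$ we have $[i-1,i]\subseteq[b_{i-1},b_i]$. The latter interval is filled
by the $I_\pi(x)$ with $\pi\in\Pi_i$, so again $x\in G_i$.
\end{itemize}

\emph{The cup product.}
Let $\lambda_r$ be the real line bundle on $\Fl$ with fibre $\bigwedge^rV_r$, and
let $\alpha_r\in H^1(\Fl;\mathbb Z/2)$ be its first Stiefel--Whitney class. For
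$|S|=r$ the minor $\Delta_S$ is a section of the dual bundle. Hence
$\lambda_{r_i}$ is trivial on each $G_{i,S}$, and thus on their disjoint union
$G_i$. So $\alpha_{r_i}$ restricts to zero on $G_i$. As the $G_i$ form an open
cover,
\begin{equation}
\label{eq-cup}
\prod_{i=1}^d\alpha_{r_i}=\prod_{r=1}^n\alpha_r^{\,m-r}=0 .
\end{equation}

On the other hand, let $\Fl^{(r)}$ be the manifold of chains
$V_1\subset\cdots\subset V_r$. It is a bundle over $\Fl^{(r-1)}$ with fibre
$\RR P^{m-r}$. The class $\alpha_r$ is already defined on $\Fl^{(r)}$ and
restricts to the generator of the cohomology ring of each fibre. By the
Leray--Hirsch theorem \cite[Thm.~4D.1]{Hat02}, the classes
$1,\alpha_r,\ldots,\alpha_r^{m-r}$ form a basis of $H^*(\Fl^{(r)};\mathbb Z/2)$
over $H^*(\Fl^{(r-1)};\mathbb Z/2)$. Induction on $r$ shows that the product in
(\ref{eq-cup}) is not zero. This is a contradiction.
\end{proof}

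\subsection{Realizers}

We read the statement of Thm.~\ref{thm-gauss} as one formula with the free
predicate variable $F$. A \emph{uniform realizer} is an element of $D$ that
realizes this formula under every interpretation of $F$. It need not be
sequential or even computable.

\begin{theorem}[Optimality]
\label{thm-lower}
If $k_1\cdots k_t\le d$, then the statement of Thm.~\ref{thm-gauss} has no
uniform realizer, even if only the pivot sequence is required. In particular, it
is not provable in $\CFP$ from true nc axioms such as $\BT$.
\end{theorem}
\begin{proof}
Consider the terms built from $mn$ variables, one for each matrix entry, by
$0$, $1$, $+$, $-$, $\cdot$, $|\cdot|$ and ${}^{-1}$. We identify terms with
numerals that code them. A term $u$ is \emph{defined at} $A$ if its evaluation
never inverts $0$. This is an open condition on $A$, and the value $u(A)$ is
continuous where it is defined.

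For $A\in\St$ interpret $F$ as follows: the realizers of $F(x)$ are the terms $u$
that are defined at $A$ and have $u(A)=x$. Numerals are compact and maximal, so
every map on (tuples of) numerals extends to a continuous function on $D$ by the
value $\bot$ elsewhere. The hypotheses of the statement are realized as follows.
\begin{itemize}
\item (S1) and (S2) are realized by the operations that form terms.
\item The entries of $A$ are realized by the variables.
\item (S3) is realized by the function $\sigma_A$ that sends $u$ to $\Left(\Nil)$
if $u(A)<0$, to $\Right(\Nil)$ if $u(A)>0$, and to $\bot$ in all other cases.
\end{itemize}
Only $\sigma_A$ depends on $A$. A compact element below $\sigma_A$ records
finitely many strict inequalities, and these persist near $A$. So
$A\mapsto\sigma_A$ is continuous. Applying a uniform realizer to these data, we
obtain a continuous map $\eta:\St\to D$ such that $\eta(A)$ realizes the
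conclusion for $A$.

A \emph{path} is a sequence $p=(p_1,\ldots,p_t)$ with $1\le p_i\le k_i$. We define
when $c\in D$ \emph{delivers $\pi$ along $p$}. For $t=0$ this means that $c$
carries the numerals of $\pi$ in the place reserved for the pivot sequence. For
$t>0$ it means that $c=\Amb(c_1,\ldots,c_l)$ with $p_1\le l$ and
$c_{p_1}=\Left(c')$, where $c'$ delivers $\pi$ along $(p_2,\ldots,p_t)$. This is a
Scott-open condition on $c$, and at most one sequence is delivered along each
path.

By the definition of realizability, $\eta(A)$ delivers a sequence along some
path, and every sequence it delivers is a pivot sequence of $A$. Let $O_\pi$ be
the set of all $A\in\St$ such that $\eta(A)$ delivers $\pi$ along some path. These
sets satisfy the hypotheses of Lemma~\ref{lem-cover}, and no matrix lies in more
than $k_1\cdots k_t$ of them. Hence $k_1\cdots k_t\ge d+1$. The last assertion
follows from the soundness theorem.
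\end{proof}

\section{Skew fields}
\label{sec-skew}

We add a sort for a skew field $K$ with an absolute value, described by nc axioms.
A \emph{valued skew field} is a pair of predicates $F$ on $K$ and $R$ on the reals
such that
\begin{itemize}
\item $F$ is a ring satisfying (S2),
\item $R$ is a sign field, and
\item $x\in F$ implies $|x|\in R$.
\end{itemize}
No conjugation and no map from $R$ to $F$ is assumed. A uniform realizer now has to
work for all interpretations of $K$, $F$ and $R$.

\begin{theorem}
\label{thm-skew}
Let $A$ range over the non-singular $m\times n$ $F$ matrices of a valued skew
field $(F,R)$.
\begin{itemize}
\item[(a)] $\CFP$ proves $\Race{d+1}(\Elim_F(A))$ without $\BT$. Each thread uses
$O(mn^2)$ operations, given the weights.
\item[(b)] The number $d+1$ in (a) cannot be lowered.
\item[(c)] For $n\ge2$, the statement without concurrency that $BA=E$ for some $F$
matrix $B$ has no uniform realizer.
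\end{itemize}
\end{theorem}
\begin{proof}
(a) Fix $j\in\{0,\ldots,d\}$. Call a pivot sequence \emph{clear} if its
$w_{2j}$-multipliers are less than $1/2$, and let the nc formula $C_j$ say that $A$
has a clear pivot sequence. Let $P_r$ say that there are rows
$\pi_1,\ldots,\pi_r$ such that the first $r$ elimination steps with these pivot
rows are defined, and every clear pivot sequence begins with these rows. We prove
$(P_r\lor\False)|_{C_j}$ by induction on $r$. For $r=0$ use (Rest-return).

For the step we may assume $P_{r-1}$, by (Rest-bind). The current column $y_r$ is
nonzero and has its entries in $F$. So the numbers
\[
v(a)=w_{2j}(a)\,|y_r(a)|,\qquad \mu=\max_av(a)>0
\]
lie in $R$. If $\pi$ is clear, then (\ref{eq-state}) shows that $2v(a)-\mu$ is
positive for $a=\pi_r$ and negative for all other $a$. Thus $C_j$ implies that
none of these $m$ numbers is zero. By (S3), (Rest-antimon) and (Rest-bind), we may
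assume that their signs are given.

They cannot all be negative, since $2\mu-\mu>0$. Let $p$ be the first row with a
positive sign. Then $y_r(p)\ne0$, and every clear sequence has $\pi_r=p$. This
proves $P_r$, and (Rest-return) completes the step.

By Lemma~\ref{lem-given}, $P_n$ implies $\Elim_F(A)$. Hence
$(\Elim_F(A)\lor\False)|_{C_j}$ holds for every $j$. Lemma~\ref{lem-clear} gives
$\neg\neg(C_0\lor\cdots\lor C_d)$, so (Conc-class-or) applies.

(b) Take $K=\RR$ and $R=F$, and apply Thm.~\ref{thm-lower}.

(c) It suffices to treat $m=n=2$. Indeed, a $2\times2$ matrix can be padded by a
unit block and zero rows, and its inverse is the upper left block of any left
inverse of the result.

Let $K=\HH$, the quaternions, and use the interpretation by terms from the proof of
Thm.~\ref{thm-lower}. The realizers of $F$ are the terms built from four variables
by $0,1,+,-,\cdot,{}^{-1}$. Those of $R$ are built from the absolute values of such
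terms by the operations of a sign field. Again only the sign test depends on $A$,
and it does so continuously. Hence the four terms that a uniform realizer returns
for the entries of $B$ are locally constant in $A$. Since $\GL_2(\HH)$ is path
connected, four fixed terms are defined on all of $\GL_2(\HH)$ and give the entries
of $A^{-1}$. As these entries are not polynomials on $\GL_2(\CC)$, the following
claim yields a contradiction.

\paragraph{Claim.} A term for $F$ that is defined on all of $\GL_2(\HH)$ agrees on
$\GL_2(\CC)$ with a polynomial with rational coefficients.

\medskip
We use induction on the term. The only case to consider is $u^{-1}$. Here $u$ is a
continuous map $\GL_2(\HH)\to\HH\setminus\{0\}$. On $\GL_2(\CC)$ it is a polynomial
without zeros, by the induction hypothesis. Since $\det$ is irreducible,
$u=c\det^l$ on $\GL_2(\CC)$ for a rational $c\ne0$ and some $l\ge0$. We show that
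$l=0$.

Terms commute with the inner automorphisms of $\HH$, and every quaternion is
conjugate to a complex number. Therefore $u(zE)=cz^{2l}$ for every $z$ in the unit
sphere $S^3\subseteq\HH$.

Let $\chi:\HH\to\CC^{2\times2}\subseteq\HH^{2\times2}$ be the standard embedding of
real algebras, for which $\det\chi(z)=|z|^2$. Then $u(\chi(z))=c$ on $S^3$. By the
Skolem--Noether theorem, $\chi$ and $z\mapsto zE$ are conjugate under an element of
$\GL_2(\HH)$. This group is path connected, so the two maps $S^3\to\GL_2(\HH)$ are
homotopic. Consequently $z\mapsto cz^{2l}$ is null-homotopic in
$\HH\setminus\{0\}$. Its degree is $2l$, hence $l=0$. This proves the claim and the
theorem.
\end{proof}

\emph{Remark.} Vol\v{c}i\v{c} \cite[Example~3.13]{Vol17} proved a related fact for
evaluations on matrices of all sizes: no single rational expression for an entry of
the inverse of a $2\times2$ block matrix is defined wherever the inverse exists. The
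idea of examining an innermost inversion comes from there. The use of maps from
$S^3$ in quaternionic matrix theory goes back at least to Wood \cite{Woo85}.

\section{Conclusion}
\label{sec-conclusion}

For programs that are polymorphic in a sign field, the concurrency of Gaussian
elimination with row pivoting is governed by one number, the dimension $d$ of the
manifold of flags. Successive races can do the work exactly if the product of their
numbers of threads exceeds $d$. In particular, the dependence of each pivot on the
earlier ones does not force one race per column.

Our results count threads and races, and we make no claim about running time. Taken
together, the threads may perform about $d+1$ times the arithmetic of one
elimination. It would be interesting to know whether this overhead can be avoided.
Two further questions are whether column exchanges reduce the number of threads, and
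how many threads a single race needs for the inverse alone over valued skew fields.
For $n\ge2$, Thm.~\ref{thm-skew} places the latter number between $2$ and $d+1$.

\end{document}
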